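# On the Limits of Distance Based Classifiers for HDLSS Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many classifiers for high dimension, low sample size (HDLSS) data are built by replacing the Euclidean distance with another dissimilarity. We study how far this approach can go. Our lower bounds hold for every measurable dissimilarity fixed before the data are seen, combined with any decision rule of subpolynomial algebraic complexity. This covers average distance, nearest neighbor and kernel rules in exact arithmetic, even when they are tuned with full knowledge of the populations.

For populations made of independent groups of variables, in dimension $d$ and with $n=d^{\theta+o(1)}$ training observations, we obtain three sharp thresholds. First, suppose that the groups are known, and that bounded signals from a fixed finite-dimensional family, of total energy $d^\alpha$, are hidden among identically distributed noise groups. The threshold is then $\theta=1-2\alpha$, and the generalized average distance classifier of Roy, Sarkar, Dutta and Ghosh attains it. Second, for rare and strong Gaussian location signals with $n=d^{o(1)}$, the boundary does not depend on $n$ and equals the detection boundary for two observations. Third, suppose that the populations differ in a $k$-way interaction within $d^\alpha$ unknown groups. The threshold, in the worst case over interactions that use $O(\log d)$ bits of each variable, is $\theta=\min\{k-2\alpha,\,1-\alpha/k\}$, although $O(\log d)$ observations suffice for an unrestricted classifier.

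## 1 Introduction

Distance based classifiers are a standard choice when the dimension $d$ is much larger than the training sample size $n$. With the Euclidean distance, their behavior in this regime is governed by the locations and scales of the populations (Hall et al., 2005). A long line of work has removed this limitation by changing the decision rule (Chan and Hall, 2009a; Dutta and Ghosh, 2016; Pal et al., 2016) or the dissimilarity (Chan and Hall, 2009b; Roy et al., 2022; Ray Choudhury et al., 2023).

Roy et al. (2022) split the variables into $b$ groups of sizes $d_1,\dots,d_b$ and use
$$h_b(\mathbf u,\mathbf v)=\phi\Big[\frac1b\sum_{i=1}^b\gamma\big(d_i^{-1}\|\mathbf u_i-\mathbf v_i\|^2\big)\Big].\tag{1.1}$$
Their average distance classifier (bgSAVG) and nearest neighbor classifier (NN-bgMADD) are called gSAVG and NN-gMADD when each group is a single variable. These classifiers achieve *perfect classification*, meaning that the misclassification probability tends to zero as $d\to\infty$, with $n$ fixed.

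That theory has two restrictions. The informative variables must be numerous: the authors point out that $d^\alpha$ of them suffice if $\alpha>1/2$. Also, the groups must be known. It is natural to ask whether a better dissimilarity would remove these restrictions, just as (1.1) removed those of the Euclidean distance. The following examples make the question concrete.

**Example 1.** The variables are independent. At $s$ unknown positions the two classes have the $N(0,5/3)$ and $t_5$ distributions, in an unknown order at each position. Elsewhere, both classes have the equal mixture of these two distributions.

**Example 2.** The populations are $N_d(\boldsymbol\mu,\mathbf I_d)$ and $N_d(-\boldsymbol\mu,\mathbf I_d)$. The vector $\boldsymbol\mu$ has $s=\lfloor d^\alpha\rfloor$ nonzero entries $\pm\sqrt{2r\log d}$, with unknown positions and signs. Here $0<\alpha<1/2$ and $r>0$.

**Example 3.** There are $s$ unknown, disjoint groups $S_1,\dots,S_s$ of $k\ge2$ variables each. The two class densities with respect to $N_d(\mathbf 0,\mathbf I_d)$ are $\prod_{l=1}^s\{1\pm\prod_{i\in S_l}\operatorname{sgn}(x_i)\}$.

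These problems are easy for a classifier that may search through the variables. It needs $O(\log d)$ observations in Examples 1 and 3 when $s\to\infty$, and a fixed number in Example 2. We show that no fixed dissimilarity can imitate such a search, as long as the decision rule satisfies a mild complexity condition.

- In Example 1, about $d/s^2$ observations are necessary whatever the dissimilarity, and gSAVG attains this order. This follows from a bound that holds for every profile of bounded signals (Theorem 3.1).
- In Example 2, we find the exact boundary in $(\alpha,r)$ for all dissimilarities when $n=d^{o(1)}$. A member of the family (1.1) attains it (Theorem 3.3).
- For $s$ unknown groups of size $k$, the worst-case sample size over a class of $k$-way interactions is $\min\{d^k/s^2,\ d/s^{1/k}\}$, up to a factor $d^{o(1)}$ (Theorem 4.1).
- In Example 3 with $s\asymp d$, two observations per class suffice when the groups are known, but $d^{1-2/k-o(1)}$ are necessary when they are not (Theorem 4.3).

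The closest earlier results are of three kinds. The first compares a distance based classifier with *all* classifiers, in a regime where variable selection does not help. Hall and Pham (2010) prove rate optimality of the scale-adjusted centroid classifier when each location difference is $O(n^{-1/2})$. Chan and Hall (2009b) obtain the optimal boundary for some heavy-tailed models with one observation per class. Such arguments cannot apply in our examples, where unrestricted classifiers do much better.

The second kind consists of lower bounds for rotation invariant methods (Ng, 2004) and for linear predictors with an arbitrary kernel (Ben-David et al., 2002; Warmuth and Vishwanathan, 2005; Kamath et al., 2020). In the sample size bound of Kamath et al., the distribution of the covariates is the same for all targets, so the functions $h(\cdot,\mathbf X_a)$ carry no information about the target. In our setting they do, and this is why (1.1) can succeed with fixed $n$. We also allow nonlinear rules.

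The third kind comes from communication complexity. The exponent $1-1/k$ is known for the Boolean hidden matching and hypermatching problems (Gavinsky et al., 2008; Verbin and Yu, 2011). There, the message describing a vector is independent of the hidden groups. Here it is computed from training observations that determine the groups. This can change the answer: for $k=2$ and $s\asymp d$, our exponent is $0$ and theirs is $1/2$.

Section 2 defines the class of classifiers and gives the main lemma. Sections 3 and 4 treat known and unknown groups, respectively. Section 5 contains concluding remarks. Proofs are in Appendix A, and notation is listed in Appendix B.

## 2 Classifiers Based on Arbitrary Dissimilarities

We consider two equally likely classes. The training sample $\mathscr X=(\mathbf X_1,\dots,\mathbf X_n)$ has $n/2\ge2$ independent observations from each class. Put $y_a=1$ if $\mathbf X_a$ is from the first class and $y_a=-1$ otherwise. We write $\delta(\mathbf Z)=1$ if the test observation $\mathbf Z$ is assigned to the first class, and $\delta(\mathbf Z)=0$ otherwise.

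The populations $\mathbf F_1,\mathbf F_2$ depend on an unknown parameter $\vartheta$ from a finite set, which specifies where the informative variables are. Let $\Delta(\vartheta)$ be the misclassification probability, and $\bar\Delta$ its average over $\vartheta$. Throughout, $\bar n=n+\log d$. The symbol $C$ denotes an absolute constant, and $C_k$ a constant that depends only on $k$.

### 2.1 The Class of Classifiers

Some restriction on the decision rule is unavoidable, because a single real number $h(\mathbf z,\mathbf x)$ can encode the whole vector $\mathbf z$ in its digits.

**Definition 2.1.** A function $g:\mathbb R^N\to\{0,1\}$ is a *$(D,W)$-rule* if it can be evaluated in $D$ rounds as follows. Each round records the signs ($-$, $0$ or $+$) of at most $W$ real polynomials of degree at most $W$ in the input. The polynomials may depend on the signs recorded earlier. The output is an arbitrary function of all recorded signs.

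**Definition 2.2.** A classifier is *distance based, with cost* $c=pD\log_2(2DW)$, if
$$\delta(\mathbf Z)=g_{\vartheta,\mathscr X}\big(h(\mathbf Z,\mathbf X_1),\dots,h(\mathbf Z,\mathbf X_n)\big)\tag{2.1}$$
and the following conditions hold.

(B1) The function $h:\mathbb R^d\times\mathbb R^d\to\mathbb R^p$ is Borel measurable and depends on neither $\vartheta$ nor $\mathscr X$.

(B2) Each $g_{\vartheta,\mathscr X}$ is a $(D,W)$-rule, and it is jointly measurable in $\mathscr X$ and its input.

A sequence of such classifiers is called *regular* if $c=d^{o(1)}$.

The dissimilarity need not be symmetric, bounded or continuous, and it may be designed for the model at hand. The rule may depend in any way on the raw training data. It may even depend on the true $\vartheta$, which only strengthens the lower bounds. None of the classifiers in our upper bounds uses $\vartheta$.

The definition covers the usual methods, with any dissimilarity.

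- Average distance classifiers, with or without scale adjustment, and kernel machines with arbitrary weights test one linear inequality. Their cost is $1$.
- Nearest neighbor rules, with any number of neighbors, are $(1,n^2)$-rules.
- The MADD classifiers compare the sums $\sum_{a'\ne a}|h(\mathbf Z,\mathbf X_{a'})-h(\mathbf X_a,\mathbf X_{a'})|$. One round resolves the absolute values and a second compares the sums, so they are $(2,n^2)$-rules.
- When $n$ is polynomial in $d$, forests and bounded-depth ReLU networks of polynomial size, applied to the vector of dissimilarities, have cost $O(\log d)$.
- An arbitrary rule applied to dissimilarities rounded to $B$ bits has cost $O(B+\log n)$.

Choosing among $p$ fixed dissimilarities, for instance by cross-validation, multiplies the cost by $p$. On the other hand, (B1) excludes dissimilarities built from variables or groups that were selected using the data.

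### 2.2 A Common Pool of Training Observations

The difficulty in proving a lower bound is that the functions $h(\cdot,\mathbf X_a)$ change with $\vartheta$. The next lemma removes this dependence for any set of alternatives with bounded likelihood ratios.

**Lemma 2.3.** *Let $\Omega$ be a finite set, $\kappa\ge1$, and let $\mathbf F_1^\circ,\mathbf F_2^\circ$ be distributions on $\mathbb R^d$. For each $\omega\in\Omega$, consider a law of the training sample under which the observations are independent, and each observation of class $j$ has a density bounded by $\kappa$ with respect to $\mathbf F_j^\circ$. Let $\delta_\omega$, $\omega\in\Omega$, be classifiers of the form (2.1) with common $h,p,D,W$.*

*Then samples $\mathscr X^\omega$ with these laws, and random functions $\chi_\omega:\mathbb R^d\to\{0,1\}$, can be constructed on one probability space so that:*

*(a) for each $\omega$, with probability at least $1-d^{-2}$, the function $\chi_\omega$ equals $\delta_\omega$ trained on $\mathscr X^\omega$;*

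*(b) the set $\mathcal H=\{(\chi_\omega(\mathbf z))_{\omega\in\Omega}:\mathbf z\in\mathbb R^d\}\subseteq\{0,1\}^\Omega$ always has Vapnik–Chervonenkis (VC) dimension at most $C\kappa c\bar n$.*

In part (b) the usual roles are exchanged: the test point indexes the hypotheses, and the alternatives are the points being labeled. The proof selects all the samples $\mathscr X^\omega$ from one small pool. The idea of reusing a small pool comes from counting arguments for simultaneous messages (Babai et al., 2003). The count of sign patterns follows Goldberg and Jerrum (1995) and Bartlett et al. (1998).

The likelihood ratios in our examples are far from bounded. We therefore move the test observation from one class to the other in small steps, and apply the lemma at each step.

## 3 Behavior When the Groups Are Known

### 3.1 Optimality of the Generalized Average Distance Classifier

Suppose that the variables form $b$ known groups of size $d_0$. Let $R$ be a distribution on $\mathbb R^{d_0}$. Let $f_1,\dots,f_s$, with $s\le b/2$, satisfy
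$$\int f_l\,dR=0,\qquad \lambda_l:=\|f_l\|_{L^\infty(R)}\le1,$$
and put $\Lambda=\sum_l\lambda_l^2$. The parameter $\vartheta=(i_l,\epsilon_l)_{l\le s}$ consists of distinct positions $i_l\in\{1,\dots,b\}$ and signs $\epsilon_l=\pm1$. The densities of $\mathbf F_1$ and $\mathbf F_2$ with respect to $R^{\otimes b}$ are
$$\prod_{l=1}^s\{1+\epsilon_lf_l(\mathbf x_{i_l})\}\quad\text{and}\quad\prod_{l=1}^s\{1-\epsilon_lf_l(\mathbf x_{i_l})\}.\tag{3.1}$$
Any two distributions can be written as $(1\pm f)R$, with $R$ their equal mixture. So Example 1 is a special case.

The bgSAVG classifier chooses the class $j$ that minimizes $\xi_j(\mathbf Z)$. This is the average of $h_b(\mathbf Z,\mathbf X)$ over class $j$, minus half the average of $h_b$ over distinct pairs in class $j$. We take $\phi(t)=t$ and $\gamma(t)=1-e^{-t}$. The separability index of Roy et al. (2022) then equals
$$\tilde\xi_b=\frac1b\sum_{l=1}^s\mathcal E(f_l),\qquad\mathcal E(f)=-2\iint\gamma\big(\|\mathbf u-\mathbf v\|^2/d_0\big)f(\mathbf u)f(\mathbf v)\,dR(\mathbf u)\,dR(\mathbf v).$$
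Here $\mathcal E(f)$ is the energy distance between $(1+f)R$ and $(1-f)R$.

**Theorem 3.1.** *Consider model (3.1).*

*(a) Every distance based classifier of cost $c$ satisfies*
$$\bar\Delta\ \ge\ \frac12-C\sqrt{\frac{c\bar n}{b}}\,\Big[1+\min\Big\{\sum_{l=1}^s\lambda_l,\ \Lambda\sqrt{\log b}\Big\}\Big].$$

*(b) The bgSAVG classifier satisfies $\Delta(\vartheta)\le(\Lambda+4b/n)/(b\tilde\xi_b)^2$ for every $\vartheta$.*

The two parts match under the following assumption.

(B3) The size $d_0$ and the distribution $R$ are fixed, and all the $f_l$ belong to a fixed finite-dimensional space of bounded functions with mean zero under $R$.

This holds in Example 1. It holds for all signals when $R$ is a fixed distribution with finite support.

**Corollary 3.2.** *Assume (B3). Let $b\tilde\xi_b=d^{\alpha+o(1)}$ with $\alpha>0$, and $n=d^{\theta+o(1)}$. If $2\alpha+\theta>1$, then bgSAVG achieves perfect classification. If $2\alpha+\theta<1$, then $\liminf\bar\Delta\ge1/2$ for every regular distance based classifier.*

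The index $\tilde\xi_b$ was introduced to analyze one classifier, but it determines the threshold for all regular distance based classifiers. It makes no difference whether the total energy is spread thinly or concentrated in a few groups. In particular, for fixed $n$ the exponent $1/2$ cannot be lowered by any dissimilarity.

For kernel machines in Example 1, there is no logarithmic gap when $n\ge\log d$ and $s\to\infty$. All of them fail if $ns^2/d\to0$, while gSAVG is perfect if $ns^2/d\to\infty$.

Variable selection does much better in this example. The mean of $n^{-1}\sum_ay_af(X_{a,i})$ is $\epsilon_l\int f^2dR$ at $i=i_l$, and zero elsewhere. By Hoeffding's inequality, $O(\log d)$ observations identify $\vartheta$. The sign of $\sum_l\epsilon_lf(Z_{i_l})$ then classifies perfectly whenever $s\to\infty$.

### 3.2 Rare and Strong Signals

Example 2 has unbounded likelihood ratios, and it shows a gap even for fixed $n$. Define
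$$\rho(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&0<\alpha<1/4,\\ 1/2-\alpha,&1/4\le\alpha<1/2.\end{cases}$$
This is the detection boundary for one Gaussian vector (Ingster, 1997; Donoho and Jin, 2004). For two vectors with the same mean, the boundary is therefore $\rho(\alpha)/2$.

**Theorem 3.3.** *Consider Example 2 with $n=d^{o(1)}$.*

*(a) If $r<\rho(\alpha)/2$, then $\liminf\bar\Delta\ge1/2$ for every regular distance based classifier.*

*(b) If $r>\rho(\alpha)/2$, then gSAVG and NN-gMADD achieve perfect classification with $\phi(t)=t$ and a continuous, nondecreasing $\gamma$ that depends only on $d$ and $r$.*

The function $\gamma$ in part (b) is a threshold, an idea used by Hall et al. (2008) and Chan and Hall (2009b).

By part (a), no subpolynomial number of additional observations moves the boundary. In contrast, an unrestricted classifier is perfect for every $r>0$ once $n>1/r$. Indeed, with probability tending to one, all the noise terms in $n^{-1/2}\sum_ay_a\mathbf X_a$ are smaller than $\sqrt{2\log d}$ in absolute value. The entry of largest absolute value then gives an informative position and its sign, and this one variable classifies $\mathbf Z$.

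## 4 Behavior When the Groups Are Unknown

Fix $k\ge2$ and $0<\eta\le1$, and let $1\le s\le d/(2k)$. Put $R=N(0,1)$ and $m=d^4$. Divide $[0,\infty)$ into $m$ intervals that are equally likely for $|X|$ when $X\sim R$. The *level* $\ell(x)\in\{1,\dots,m\}$ is the index of the interval containing $|x|$. We consider interactions $f$ with the following properties.

(B4) The function $f:\mathbb R^k\to[-1,1]$ is symmetric and depends only on the signs and levels of its arguments. It integrates to zero in each argument under $R$, and $\int f^2dR^{\otimes k}\ge\eta$.

The parameter $\vartheta=(S_1,\dots,S_s)$ is a list of disjoint $k$-subsets of $\{1,\dots,d\}$. The densities of $\mathbf F_1$ and $\mathbf F_2$ with respect to $R^{\otimes d}$ are
$$\prod_{l=1}^s\{1+f(\mathbf x_{S_l})\}\quad\text{and}\quad\prod_{l=1}^s\{1-f(\mathbf x_{S_l})\}.\tag{4.1}$$
Any $k-1$ variables are independent standard normal in both classes. The interaction $f$ is known, and the dissimilarity may be tailored to it. Only the groups are unknown.

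A *table* is a symmetric function $t:\{1,\dots,m\}^k\to\{-1,1\}$. Each table gives an interaction satisfying (B4), namely
$$f_t(x_1,\dots,x_k)=t\big(\ell(x_1),\dots,\ell(x_k)\big)\prod_{i=1}^k\operatorname{sgn}(x_i).$$
Example 3 corresponds to $t\equiv1$. Define
$$n^*=\min\Big\{\frac{d^k}{s^2},\ \frac d{s^{1/k}}\Big\}.$$

**Theorem 4.1.** *Consider model (4.1).*

*(a) For all but a fraction $1/d$ of the tables $t$, the following holds with $f=f_t$. For all $s$ and $n$, every distance based classifier of cost $c$ satisfies*
$$\bar\Delta\ \ge\ \frac12-C_k\sqrt{\frac{c\,\bar n\log d}{n^*}}.$$

*(b) If $s\to\infty$ and $n/n^*\to\infty$, then for every sequence of interactions satisfying (B4) there is a distance based classifier of cost $O(\log d)$ with $\max_\vartheta\Delta(\vartheta)\to0$.*

*(c) If $s\to\infty$, (B4) holds and $n\ge8(k+1)\eta^{-2}\log d$, then an unrestricted classifier achieves $\max_\vartheta\Delta(\vartheta)\to0$.*

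**Corollary 4.2.** *Let $s=d^{\alpha+o(1)}$ with $0<\alpha\le1$, let $n=d^{\theta+o(1)}$, and put*
$$\theta^*=\min\{k-2\alpha,\ 1-\alpha/k\}.$$
*If $\theta>\theta^*$, then for every sequence of interactions satisfying (B4) some regular distance based classifier is perfect. If $\theta<\theta^*$, there is a sequence of such interactions for which every regular distance based classifier has $\liminf\bar\Delta\ge1/2$.*

The two terms in $n^*$ come from two strategies. One sums a block dissimilarity over all $\binom dk$ candidate groups. The other uses each dissimilarity to report one randomly chosen variable of $\mathbf Z$, and succeeds when many groups have been reported in full. By part (a), no other strategy has a better worst-case exponent. For $k=2$, summation is better exactly when $\alpha>2/3$. For $k\ge3$, reporting is always better.

The hard interactions in Theorem 4.1 change with $d$. The next result gives a polynomial lower bound for one fixed interaction.

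**Theorem 4.3.** *In Example 3 with $s\le d/(2k)$, every distance based classifier of cost $c$ satisfies*
$$\bar\Delta\ \ge\ \frac12-C_k\,s\Big(\frac{c\,\bar n\log d}{d}\Big)^{k/2}-\frac1d.$$

Take $s=\lfloor d/(2k)\rfloor$ and treat each noise variable as a group. The groups are independent and of bounded size, and a positive fraction of them have the same positive energy distance. So Assumptions (A4)–(A7) of Roy et al. (2022) hold. By their Theorem 3.4, bgSAVG with the true groups is perfect with two observations per class.

Without the groups, Theorem 4.3 shows that every regular distance based classifier fails when $n\le d^{1-2/k-\varepsilon}$ for some $\varepsilon>0$. Those assumptions allow any bounded group size. Hence no sample size $d^{1-\varepsilon}$ suffices, for all group sizes, to replace knowledge of the groups by a fixed dissimilarity. The exponent $1$ is the largest possible here, since Euclidean distances to $d+1$ affinely independent points determine $\mathbf Z$.

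## 5 Concluding Remarks

In the models of Section 3, the family (1.1) already attains the best threshold available to any fixed dissimilarity with a regular rule. Further progress there has to come from learning the dissimilarity. Section 4 shows that when higher order interactions lie in unknown groups, learning the groups can reduce the sample size from a power of $d$ to $\log d$.

Some dissimilarities involve the test observation and $q$ training observations at a time. If all $n^q$ values are passed to the rule, the proof of Lemma 2.3 goes through with $p(2N_0)^q$ variables in place of $2pN_0$. Theorems 3.1(a), 4.1(a) and 4.3 then hold with $\bar n^q$ in place of $\bar n$, and with constants depending on $q$.

We have determined exponents, but in general not the logarithmic factors. Also, for the particular interaction of Example 3 with $k\ge3$ and $s\asymp d$, we have shown only that the exponent lies between $1-2/k$ and $1-1/k$. We expect the larger value to be correct.

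## Appendix A. Proofs and Mathematical Details

We use the following known results.

**(F1)** If $M\ge N$, then $M$ real polynomials of degree at most $W$ in $N$ variables take at most $(8eWM/N)^N$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; in this form, Goldberg and Jerrum, 1995).

**(F2)** A subset of $\{0,1\}^\Omega$ of VC dimension at most $V$ has at most $(|\Omega|+1)^V$ elements (Sauer, 1972).

**(F3)** Let $\Phi$ be a function of independent variables, and let $\mathbf z^{(i)}$ denote $\mathbf z$ with its $i$-th argument replaced by $z_i'$. If $\sum_i\sup_{z_i'}\{\Phi(\mathbf z)-\Phi(\mathbf z^{(i)})\}^2\le v$ for all $\mathbf z$, then $\mathrm P(|\Phi-\mathrm E\Phi|>x)\le2e^{-x^2/(2v)}$ (Boucheron et al., 2013, Theorem 6.7).

**(F4)** Give $\mathbb R^\Omega$ the $L^2$ norm of the uniform distribution. Let $\Phi_u$ be centered random variables, linear in $u\in\mathbb R^\Omega$, with $\mathrm P(|\Phi_u|>x)\le2\exp\{-x^2/(2\sigma^2\|u\|^2)\}$. If $\mathcal H\subseteq\{0,1\}^\Omega$ has VC dimension at most $V$, where $V\ge1$, then $\mathrm E\max_{\chi\in\mathcal H}|\Phi_\chi|\le C\sigma\sqrt V$. This is Dudley's bound (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

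**(F5)** Consider $J$ sums, each of independent centered terms bounded by $B$ in absolute value and each of variance at most $v$. The expected maximum of their absolute values is at most $C\{\sqrt{v\log(2J)}+B\log(2J)\}$. This follows from Bernstein's inequality (Boucheron et al., 2013, Chapter 2).

**(F6)** A polynomial $P$ of degree $k$ in independent uniform signs satisfies $\|P\|_q\le(q-1)^{k/2}\|P\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21).

### Proof of Lemma 2.3

Draw two independent i.i.d. sequences, the *pools*, from $\mathbf F_1^\circ$ and $\mathbf F_2^\circ$. For each $\omega$, start at the beginning of these same pools and generate $\mathbf X_1,\dots,\mathbf X_n$ in turn by rejection sampling. To obtain $\mathbf X_a$, continue along the pool of its class, accepting a point with probability equal to the required density at that point divided by $\kappa$. The resulting sample $\mathscr X^\omega$ has the required law.

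The number $N_\omega$ of points inspected is a sum of $n$ independent geometric variables with mean $\kappa$. Such a variable $G$ satisfies $\mathrm E\{1-1/(2\kappa)\}^{-G}=2$. With $N_0=\lceil2\kappa(n+2\log d)\rceil$, Markov's inequality gives
$$\mathrm P(N_\omega>N_0)\le2^ne^{-N_0/(2\kappa)}\le d^{-2}.$$
Let $\chi_\omega$ be $\delta_\omega$ trained on $\mathscr X^\omega$ if $N_\omega\le N_0$, and let $\chi_\omega\equiv0$ otherwise. This proves (a).

Now fix all these random choices. Let $\mathbf v(\mathbf z)\in\mathbb R^N$, with $N=2pN_0$, list the values $h(\mathbf z,\mathbf x)$ for the first $N_0$ points $\mathbf x$ of each pool. Every $\chi_\omega$ is a $(D,W)$-rule applied to the same vector $\mathbf v(\mathbf z)$.

Suppose that $\mathcal H$ shatters $K\ge N$ elements of $\Omega$, and run their rules in parallel. Given the earlier signs, each round involves at most $KW$ fixed polynomials. By (F1),
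$$2^K\le(8eW^2K/N)^{ND}.$$
With $x=K/(ND)$, this reads $x\log2\le\log(8eW^2D)+\log x$, so $x\le C\log_2(2DW)$. Therefore the VC dimension is at most $CND\log_2(2DW)\le C\kappa c\bar n$. ∎

### A reduction used in all the lower bounds

Each model has $s$ informative units, which are variables or groups. Partition $\{1,\dots,s\}$ into *batches* $B_1,B_2,\dots$. Let $\mathbf G_\nu$ be the distribution in which the units in $B_1,\dots,B_\nu$ follow the first class and the other units follow the second. Let $\pi_\nu=\mathrm P\{\delta(\mathbf Z)=1\}$, where $\vartheta$ is uniform, the training sample comes from $\mathbf F_1$ and $\mathbf F_2$, and $\mathbf Z\sim\mathbf G_\nu$. The first of the $\mathbf G_\nu$ is $\mathbf G_0=\mathbf F_2$ and the last is $\mathbf F_1$. Hence
$$1-2\bar\Delta=\sum_\nu(\pi_\nu-\pi_{\nu-1}).\tag{A.1}$$

Fix a batch $B=B_\nu$ and condition on the part of $\vartheta$ that describes the units outside $B$. The remaining part $\omega$ is uniform on a finite set $\Omega$, and we write $\mathrm{Av}_\omega$ for the average over it. Let $A$ be the set of positions not occupied by units outside $B$, and put $M=|A|$. This set contains at least half of all the positions.

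Let $\mathbf F_1^\circ,\mathbf F_2^\circ,\mathbf G^\circ$ be obtained from $\mathbf F_1,\mathbf F_2,\mathbf G_\nu$ by replacing the units in $B$ with noise. They do not depend on $\omega$, and under each of them the components in $A$ are i.i.d. with law $R$. Put
$$L_\omega^+=\frac{d\mathbf F_1}{d\mathbf F_1^\circ}=\frac{d\mathbf G_\nu}{d\mathbf G^\circ},\qquad L_\omega^-=\frac{d\mathbf F_2}{d\mathbf F_2^\circ}=\frac{d\mathbf G_{\nu-1}}{d\mathbf G^\circ}.$$
The conditional value of $\pi_\nu-\pi_{\nu-1}$, which we call the *increment*, is
$$\mathrm{Av}_\omega\,\mathrm E\big[\delta_\omega(\mathbf Z)\{L_\omega^+(\mathbf Z)-L_\omega^-(\mathbf Z)\}\big],\qquad \mathbf Z\sim\mathbf G^\circ.$$
Here $\delta_\omega$ is the classifier under the parameter determined by $\omega$, trained on a sample from that parameter.

If the training densities are bounded by $\kappa$, we apply Lemma 2.3, with $\mathbf Z$ independent of its construction. The increment is then at most
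$$2d^{-2}+\mathrm E\max_{\chi\in\mathcal H}\mathrm{Av}_\omega\,\chi_\omega\{L_\omega^+(\mathbf Z)-L_\omega^-(\mathbf Z)\}.\tag{A.2}$$
Here $\chi=(\chi_\omega)$ ranges over a set of binary vectors that is independent of $\mathbf Z$ and has VC dimension at most $C\kappa c\bar n$. We always bound (A.2) conditionally on $\mathcal H$.

### Proof of Theorem 3.1

After changing $f_l$ on a null set, we may assume that $|f_l|\le\lambda_l$ everywhere.

**(a)** For a batch $B$, we have $\omega=(i_l,\epsilon_l)_{l\in B}$ and $L_\omega^\pm(\mathbf z)=\prod_{l\in B}\{1\pm\epsilon_lf_l(\mathbf z_{i_l})\}$. Put $\Lambda_B=\sum_{l\in B}\lambda_l^2$, and suppose that $\Lambda_B\le1$.

*Step 1: the test observation.* For $u\in\mathbb R^\Omega$, let $\Phi_u(\mathbf z)=\mathrm{Av}_\omega\,u_\omega\{L_\omega^+(\mathbf z)-1\}$. This is centered under $\mathbf G^\circ$ and depends only on the components in $A$. Fix $\mathbf z$. For $l\in B$ and $i\in A$, define a function on $\Omega$ by
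$$\psi_{l,i}(\omega)=\mathbb 1\{i_l=i\}\,\epsilon_l\prod_{l'\in B\setminus\{l\}}\{1+\epsilon_{l'}f_{l'}(\mathbf z_{i_{l'}})\}.$$
It does not involve $\mathbf z_i$, since the positions are distinct. With the inner product $\langle u,u'\rangle=\mathrm{Av}_\omega u_\omega u'_\omega$, we therefore have
$$\Phi_u(\mathbf z)-\Phi_u(\mathbf z^{(i)})=\sum_{l\in B}\{f_l(\mathbf z_i)-f_l(\mathbf z_i')\}\langle u,\psi_{l,i}\rangle.\tag{A.3}$$

Take real numbers $x_{l,i}$, expand the square of $\sum_{l,i}x_{l,i}\psi_{l,i}$, and average over the signs with the positions fixed. Since $\prod_{l\in B}(1+\lambda_l^2)\le e$, the diagonal term for $l$ is at most $e\,x_{l,i_l}^2$. The term for $l\ne l'$ is at most $e\,\lambda_l\lambda_{l'}|x_{l,i_l}x_{l',i_{l'}}|$. By the Cauchy–Schwarz inequality and $\Lambda_B\le1$, the total is at most $2e\sum_lx_{l,i_l}^2$. Each $i_l$ is uniform on $A$, so
$$\Big\|\sum_{l,i}x_{l,i}\psi_{l,i}\Big\|^2\le\frac{2e}M\sum_{l,i}x_{l,i}^2 .$$
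By duality, $\sum_{l,i}\langle u,\psi_{l,i}\rangle^2\le2e\|u\|^2/M$. Applying the Cauchy–Schwarz inequality to (A.3) now gives, for every $\mathbf z$,
$$\sum_{i\in A}\sup_{\mathbf z_i'}\{\Phi_u(\mathbf z)-\Phi_u(\mathbf z^{(i)})\}^2\le\frac{8e\Lambda_B}{M}\|u\|^2 .$$
The same holds with $L^-$ in place of $L^+$. By (F3), (F4) and $M\ge b/2$, the quantity (A.2) is at most
$$2d^{-2}+C\sqrt{\kappa c\bar n\Lambda_B/b}.\tag{A.4}$$

*Step 2: single units.* If $B=\{l\}$, then $L_\omega^\pm\le2$ and we may take $\kappa=2$. Using single units as batches in (A.1) gives
$$1-2\bar\Delta\le\frac1b+C\sqrt{\frac{c\bar n}b}\sum_l\lambda_l .$$

*Step 3: batches of weak units.* For the bound involving $\Lambda$, we may assume that $n\le b$, since it is trivial otherwise. Put $\varepsilon=1/(6\log b)$, and consider a batch with $\Lambda_B\le\varepsilon$.

For a training observation $\mathbf X_a$, let $Y_a=y_a\sum_{l\in B}\epsilon_lf_l(\mathbf X_{a,i_l})$. Its mean is at most $\Lambda_B\le1$. By Hoeffding's inequality, $\mathrm P(Y_a>2)\le e^{-1/(2\varepsilon)}=b^{-3}$. The density of $\mathbf X_a$ with respect to the corresponding $\mathbf F_j^\circ$ is at most $e^{Y_a}$.

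Condition each $\mathbf X_a$ on $Y_a\le2$. This changes the increment by at most $2nb^{-3}\le2b^{-2}$, and the new training densities are bounded by $\kappa=2e^2$. The laws of the test observation are unchanged, so (A.4) applies. The increment is thus at most $4b^{-2}+C\sqrt{c\bar n\Lambda_B/b}$.

Now let each $l$ with $\lambda_l^2>\varepsilon/2$ form a batch by itself. Pack the other units greedily into batches with $\varepsilon/2<\Lambda_B\le\varepsilon$, leaving at most one smaller batch. Then
$$\sum_B\sqrt{\Lambda_B}\le1+\Lambda\sqrt{2/\varepsilon}=1+\Lambda\sqrt{12\log b}.$$
Summing the increments and using $1/b\le\sqrt{c\bar n/b}$ completes the proof of (a).

**(b)** Write $b\{\xi_2(\mathbf Z)-\xi_1(\mathbf Z)\}=\sum_{i=1}^bT_i$, where $T_i$ involves only the $i$-th group. The $T_i$ are independent. Their sum has mean $b\tilde\xi_b$ if $\mathbf Z\sim\mathbf F_1$, and $-b\tilde\xi_b$ if $\mathbf Z\sim\mathbf F_2$.

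Since $0\le\gamma\le1$, changing one training observation changes $T_i$ by at most $4/n$. The Efron–Stein inequality for bounded differences gives $\mathrm{Var}(T_i\mid\mathbf Z)\le\frac n4(4/n)^2=4/n$.

At a noise position, $\mathrm E(T_i\mid\mathbf Z)=0$. At $i=i_l$, this conditional mean differs from a constant by
$$-2\epsilon_l\int\big\{\gamma(\|\mathbf Z_i-\mathbf x\|^2/d_0)-\tfrac12\big\}f_l(\mathbf x)\,dR(\mathbf x),$$
which is at most $\lambda_l$ in absolute value. Hence $\mathrm{Var}(\sum_iT_i)\le\Lambda+4b/n$, and Chebyshev's inequality gives the result. ∎

### Proof of Corollary 3.2

The energy distance is positive for distinct distributions (Roy et al., 2022, Lemma 3.3). So $\mathcal E$ is a positive definite quadratic form on the space in (B3), with functions identified when they agree $R$-almost everywhere. Norms on a finite-dimensional space are equivalent, so $\mathcal E(f_l)\asymp\lambda_l^2$ and $b\tilde\xi_b\asymp\Lambda$. Both claims now follow from Theorem 3.1. ∎

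### Proof of Theorem 3.3

Put $\tau=\sqrt{2r\log d}$. Define
$$\alpha_0=\begin{cases}1/2-2r,&2r\le1/4,\\ (1-\sqrt{2r})_+^2,&2r>1/4.\end{cases}$$
Then $r<\rho(\alpha)/2$ is equivalent to $\alpha<\alpha_0$, and $r>\rho(\alpha)/2$ is equivalent to $\alpha>\alpha_0$.

**(a)** Here $2r<1$. Use single units as batches, and condition also on the sign of the current unit. Then $\omega$ is a position in $A$.

Split the increment into two halves by inserting $\mathbf G^\circ$ between $\mathbf G_{\nu-1}$ and $\mathbf G_\nu$, and consider either half. Write the values at position $\omega$ as $\pm(\tau+G_a)$, where $a=0$ refers to the shifted test observation and $a=1,\dots,n$ to the training observations. The $G_a$ are independent standard normal variables.

Condition on the integers $J_a=\max\{0,\lceil G_a\rceil\}$, which are independent of $\omega$. We have $\mathrm P(J_a=j)\ge(2\pi)^{-1/2}e^{-j^2/2}$. On the event $J_a=j$, the likelihood ratio against $N(0,1)$ is at most $e^{\tau^2/2+\tau j}$. So the conditional density of the $a$-th value with respect to $N(0,1)$ is at most
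$$\kappa_a=\sqrt{2\pi}\,\exp\{(\tau+J_a)^2/2\}.$$

Let $1+w$ be this density for $a=0$. Under $N(0,1)$, we have $\mathrm Ew=0$, $\mathrm E|w|\le2$, $\mathrm Ew^2\le\kappa_0$ and $|w|\le\kappa_0$. Apply Lemma 2.3 with $\kappa=\max_{a\ge1}\kappa_a$. As in (A.2), the conditional half increment is at most
$$2d^{-2}+\frac1M\,\mathrm E\max_{\chi\in\mathcal H}\Big|\sum_{i\in A}\chi_iw(Z_i)\Big|\le2d^{-2}+C\Big(\sqrt{\frac{\kappa_0H}M}+\frac{\kappa_0H}M\Big),$$
where $H=C\kappa c\bar n\log d$, by (F2) and (F5). It is also at most $1$, being a difference of probabilities. Since $c\bar n\log d=d^{o(1)}$, it is at most
$$2d^{-2}+d^{o(1)}\sum_{a=1}^n\min\big\{1,\sqrt{\kappa_0\kappa_a/d}\big\},\tag{A.5}$$
where the factor $d^{o(1)}$ does not depend on the $J_a$.

Define $U\ge0$ by $G_0^2+G_1^2=2U^2\log d$, so that $\mathrm P(U>u)=d^{-u^2}$. From $J_a\le|G_a|+1$ and the triangle inequality in $\mathbb R^2$,
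$$\kappa_0\kappa_1\le2\pi\,d^{(\sqrt{2r}+U+1/\sqrt{\log d})^2}.$$
Integrate over $U\le1-\sqrt{2r}$, and bound the minimum by $1$ for larger $U$. This gives
$$\mathrm E\min\big\{1,\sqrt{\kappa_0\kappa_1/d}\big\}\le d^{o(1)}\max_{0\le u\le1-\sqrt{2r}}d^{-u^2-1/2+(\sqrt{2r}+u)^2/2}=d^{-\alpha_0+o(1)},$$
since the maximum is attained at $u=\min\{\sqrt{2r},1-\sqrt{2r}\}$. By (A.1), (A.5) and $n=d^{o(1)}$, we obtain $1-2\bar\Delta\le d^{\alpha-\alpha_0+o(1)}+4/d\to0$.

**(b)** Put $\beta=\min\{8r,1\}$ and $\zeta=\sqrt{2\beta\log d}$. Let $\gamma$ be $0$ on $[0,2\zeta^2]$, be $1$ on $[2(\zeta+1)^2,\infty)$, and be linear in between. For two independent observations, the dissimilarity (1.1) is $Q/d$, where $Q=\sum_i\gamma(|U_i-V_i|^2)$.

The variable $(U_i-V_i)/\sqrt2$ is $N(\pm\sqrt2\,\tau,1)$ if $i$ is informative and the classes differ, and is $N(0,1)$ otherwise. By Gaussian tail bounds, the corresponding means of $\gamma(|U_i-V_i|^2)$ are
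$$p_1=d^{-(\sqrt\beta-\sqrt{2r})_+^2+o(1)}\quad\text{and}\quad p_0\le2d^{-\beta}.$$
So $\mathrm EQ=dp_0$ within a class, and $\mathrm EQ=dp_0+\Gamma$ between classes, where $\Gamma=s(p_1-p_0)\sim sp_1$. In both cases $\mathrm{Var}(Q)\le dp_0+sp_1$.

If $2r\le1/4$, then $\Gamma=d^{\alpha-2r+o(1)}$, $dp_0\le2d^{1-8r}$ and $\alpha>1/2-2r\ge2r$. If $2r>1/4$, then $\Gamma=d^{\alpha-\alpha_0+o(1)}$ and $dp_0\le2$. In either case, $\mathrm{Var}(Q)/\Gamma^2\le d^{-\varepsilon}$ for some $\varepsilon>0$ and all large $d$.

By Chebyshev's inequality and $n=d^{o(1)}$, all $\binom{n+1}2$ values of $Q$ are within $\Gamma/10$ of their means, with probability tending to one. On this event, $d\,\xi_j(\mathbf Z)$ is smaller for the correct class by at least $7\Gamma/10$. Also, $d$ times the MADD dissimilarity from $\mathbf Z$ is at most $\Gamma/5$ for each training observation of the same class, and at least $4\Gamma/5$ for each of the other class. Both classifiers are therefore correct. ∎

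### A moment bound for random tables

Call $A\subseteq\{1,\dots,d\}$ *separated* for $\mathbf Z$ if the levels $\ell(Z_i)$, $i\in A$, are distinct. Below, $S$ always denotes a set of size $k$.

**Lemma A.1.** *For all but a fraction $1/d$ of the tables $t$, the following holds. Let $A\subseteq\{1,\dots,d\}$, let $Z_i$, $i\in A$, be i.i.d. with law $R$, and let $\chi_S\in\{0,1\}$ for $S\subseteq A$. Then for every even $q\ge2$,*
$$\mathrm E\Big[\Big(\sum_{S\subseteq A}\chi_Sf_t(\mathbf Z_S)\Big)^q\ \Big|\ A\text{ is separated}\Big]\le d\,2^q\big\{\sqrt{qd^k}+(kq)^k\big\}^q.$$

**Proof.** Let $u$ be a uniformly random injection of $\{1,\dots,d\}$ into $\{1,\dots,m\}$. For a family $\mathcal G$ of $k$-sets, put
$$\mu_t(\mathcal G)=\mathrm E_u\prod_{S\in\mathcal G}t(u(S)).$$
For a sequence $(S^1,\dots,S^q)$, let $\mathrm{odd}(S^1,\dots,S^q)$ be the family of sets that occur an odd number of times.

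Given that $A$ is separated, the levels in $A$ have the law of $u$ restricted to $A$, and the signs are independent of the levels. Expanding the power shows that the moment in the lemma is at most
$$\Sigma_q(t)=\sum_{S^1,\dots,S^q\subseteq\{1,\dots,d\}}\big|\mu_t\big(\mathrm{odd}(S^1,\dots,S^q)\big)\big|.$$
This bound depends on neither $A$ nor $\chi$.

Now let $t$ be a uniformly random table, so that its values on different $k$-sets of levels are independent signs. Suppose that the union of $\mathcal G$ has $v\ge1$ elements, and let $u'$ be an independent copy of $u$. The product $\prod_{S\in\mathcal G}t(u(S))\,t(u'(S))$ has mean zero over $t$ unless $u$ and $u'$ map $\mathcal G$ to the same family. In that case they map the union of $\mathcal G$ to the same set. Hence
$$\mathrm E_t\,\mu_t(\mathcal G)^2\le\binom mv^{-1}\le(v/m)^v\le d^{-3v}.$$
In particular $\mathrm E_t|\mu_t(\mathcal G)|\le d^{-v}$, which is also true for $v=0$.

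Next we count the sequences whose odd family has $j$ members and a union of size $v$. Mark the first occurrence of each odd set, which gives at most $\binom qj$ choices of positions. Since $v\le kq$, the marked positions can be filled in at most $\binom dv(kq)^{kj}$ ways. The other $q-j$ positions can be paired so that paired positions hold equal sets, so they can be filled in at most $(qd^k)^{(q-j)/2}$ ways. Using $\sum_v\binom dvd^{-v}\le e$, we obtain
$$\mathrm E_t\Sigma_q(t)\le e\sum_{j=0}^q\binom qj(qd^k)^{(q-j)/2}(kq)^{kj}=e\big\{\sqrt{qd^k}+(kq)^k\big\}^q.$$
By Markov's inequality, the claimed bound fails for a given $q$ with probability at most $e2^{-q}/d$. The sum of these probabilities over even $q\ge2$ is $e/(3d)<1/d$. ∎

### Proof of Theorem 4.1

**(a)** Fix a table as in Lemma A.1, and use single groups as batches. Then $\Omega$ is the family of $k$-subsets of $A$, and $L_S^\pm=1\pm f(\mathbf z_S)\le2$. Its size is $K=\binom Mk\ge\{d/(2k)\}^k$. By (A.2), the increment is at most
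$$2d^{-2}+\frac2K\,\mathrm E\max_{\chi\in\mathcal H}\sum_{S\subseteq A}\chi_Sf(\mathbf Z_S).\tag{A.6}$$

Put $H=c\bar n\log d$. By (F2), there is an even integer $q$ with $\max\{2,\log d,\log|\mathcal H|\}\le q\le C_kH$. The expected maximum of $|\mathcal H|$ random variables is at most $|\mathcal H|^{1/q}\le e$ times their largest $L^q$ norm. So, given that $A$ is separated, Lemma A.1 bounds the expected maximum in (A.6) by $2e^2\{\sqrt{qd^k}+(kq)^k\}$.

The set $A$ fails to be separated with probability at most $d^2/(2m)=d^{-2}/2$, and the maximum never exceeds $K$. Summing the $s$ increments gives
$$1-2\bar\Delta\le\frac3d+C_k\Big\{s\sqrt{H/d^k}+s\,(H/d)^k\Big\}.$$
Put $x=H/n^*$. The two terms in braces are at most $\sqrt x$ and $x^k$. Also $1/d\le\sqrt x$, because $n^*\le d$. This proves (a) when $x\le1$, and (a) is trivial when $x>1$.

We prove (c) before (b). Put $\mu=\int f^2dR^{\otimes k}\ge\eta$. If a $k$-set $S$ is not one of the groups, it contains no complete group. By (B4), $\mathbf X_{a,S}$ then has the law $R^{\otimes k}$. Therefore
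$$\mathrm E\{y_af(\mathbf X_{a,S})\}=\begin{cases}\mu,&S\in\{S_1,\dots,S_s\},\\0,&\text{otherwise.}\end{cases}\tag{A.7}$$

**(c)** Let $\hat{\mathcal S}$ be the family of $k$-sets with $n^{-1}\sum_ay_af(\mathbf X_{a,S})>\eta/2$. By (A.7) and Hoeffding's inequality, it equals $\{S_1,\dots,S_s\}$ except with probability $d^ke^{-n\eta^2/8}\le1/d$.

By Chebyshev's inequality, the sign of the sum of $f(\mathbf Z_S)$ over any $N$ given true groups misclassifies with probability at most $1/(N\eta^2)$. Summing over $\hat{\mathcal S}$ proves (c).

**(b)** For each $d$, we use the classifier that corresponds to the smaller term in $n^*$.

*Summation.* Suppose that $ns^2/d^k\to\infty$. Let $h(\mathbf z,\mathbf x)=\sum_Sf(\mathbf z_S)f(\mathbf x_S)$, and classify by the sign of
$$T=\frac1n\sum_ay_ah(\mathbf Z,\mathbf X_a).$$
The cost is $1$. By (A.7), $\mathrm E(T\mid\mathbf Z)=\mu\sum_lf(\mathbf Z_{S_l})$. This has mean $\pm s\mu^2$, according to the class of $\mathbf Z$, and variance at most $s\mu^2$.

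Call the groups and the single noise variables *blocks*. By (B4), $f(\mathbf X_S)-\mathrm Ef(\mathbf X_S)$ integrates to zero over any block that meets $S$. So $f(\mathbf X_S)$ and $f(\mathbf X_{S'})$ are uncorrelated unless $S$ and $S'$ meet exactly the same blocks. For each $S$, there are at most $k^{2k}$ such sets $S'$. Thus $\mathrm{Var}(T\mid\mathbf Z)\le k^{2k}d^k/n$, and
$$\Delta(\vartheta)\le\frac1{s\eta^2}+\frac{k^{2k}d^k}{ns^2\eta^4}\to0 .$$

*Reporting.* Suppose that $ns^{1/k}/d\to\infty$. Since $s\to\infty$, this remains true if we discard observations so that $n\le d$. Let $\iota(\mathbf x)\in\{1,\dots,d\}$ indicate which of $d$ intervals of equal $R$-probability contains $x_1$, and put $h(\mathbf z,\mathbf x)=z_{\iota(\mathbf x)}$. The indices $\iota(\mathbf X_a)$ are i.i.d. and uniform. Let $I$ be the set of these indices, and classify by the sign of
$$\sum_{S\in\hat{\mathcal S},\ S\subseteq I}f(\mathbf Z_S).$$
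The sign and level of every $h(\mathbf Z,\mathbf X_a)$ are found with at most $2mn$ linear tests in all. So this is a $(1,2mn)$-rule, of cost $O(\log d)$.

Here $n\ge\sqrt d$ for large $d$, so $\hat{\mathcal S}$ is correct with probability tending to one. By the bound in the proof of (c), it remains to show that the number of groups contained in $I$ tends to infinity in probability.

Extend the indices to an infinite i.i.d. sequence, and let $n'$ be an independent Poisson variable with mean $n/2$. Then $\mathrm P(n'>n)\to0$. The number of groups covered by the first $n'$ indices is binomial with parameters $s$ and $(1-e^{-n/(2d)})^k$. Its mean is at least $s\{n/(4d)\}^k$, which tends to infinity. This completes the proof. ∎

Corollary 4.2 follows from Theorem 4.1, because $n^*=d^{\theta^*+o(1)}$.

### Proof of Theorem 4.3

The bound (A.6) applies with $f(\mathbf z_S)=\prod_{i\in S}\operatorname{sgn}(z_i)$. As in Gavinsky et al. (2008), we use hypercontractivity. For each $\chi$, the sum in (A.6) is a polynomial of degree $k$ in independent signs, with $L^2$ norm at most $\sqrt K$.

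Choose $H$ and $q$ as in the proof of Theorem 4.1(a). By (F6), the expected maximum is at most $e\,q^{k/2}\sqrt K$. Each increment is therefore at most $2d^{-2}+C_k(H/d)^{k/2}$, and (A.1) gives the result. ∎

## Appendix B. Notations

| Symbol | Meaning |
|---|---|
| $d$, $n$, $\bar n$ | dimension, total training sample size, $n+\log d$ |
| $b$, $s$, $k$ | number of known groups, number of informative units, size of an unknown group |
| $\vartheta$ | unknown positions (and signs) of the informative units |
| $\Delta(\vartheta)$, $\bar\Delta$ | misclassification probability and its average over $\vartheta$ |
| $h$, $c$ | dissimilarity and cost of a classifier |
| $\lambda_l$, $\Lambda$ | size of the $l$-th signal and $\sum_l\lambda_l^2$ |
| $\tilde\xi_b$ | average energy distance over the groups |
| $n^*$ | $\min\{d^k/s^2,\ d/s^{1/k}\}$ |
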